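\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Multi-label Contrastive Predictive Coding with Shared Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label contrastive predictive coding (ML-CPC) passes the $\log m$ ceiling of
CPC by pooling all the negative pairs of a batch and giving the positive pairs a
small total weight $\lambda$. The proof that its expectation stays below the mutual
information (MI) takes the negative pairs to be independent. In practice they are
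formed by reusing a few data points, through a queue or within the batch. We
determine how small $\lambda$ can be under such reuse. The answer is governed by
$N$, the effective number of unordered pairs of data points that are compared. Every
sampling scheme needs $\lambda\ge(1/2-o(1))/N$. Conversely, if each data point
carries an $o(1/\log N)$ share of the weight, then $\lambda\ge(c^\star+o(1))/N$
suffices for all distributions and critics, where $c^\star\in(0.5,0.52]$ is an
explicit constant. This constant is exact when the compared pairs have equal weight.
In this regime a shared queue has the same threshold as fresh negatives, and in-batch
sampling doubles it. As a result, the smallest published weight does not give a lower
bound on MI with in-batch negatives once the batch is large, although $1.05$ times
that weight does. Examples show that the condition on the shares cannot be dropped.
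\end{abstract}

\section{Introduction}

Contrastive objectives are a standard way to learn representations without labels
\cite{oord,moco,simclr}, and one of their justifications is that they bound mutual
information (MI) from below \cite{oord,poole}. Contrastive predictive coding (CPC)
compares each of $n$ positive pairs with $m-1$ negative pairs, and its value never
exceeds $\log m$. Song and Ermon \cite{song} raised this ceiling with multi-label CPC
(ML-CPC), which uses one denominator for the whole batch and multiplies the positive
terms in it by a weight $\alpha$. They proved a lower bound on MI for weights down to
\[
 \alpha_{m,n}=\frac{m}{n(m-1)+1},
\]
where the ceiling is $\log(n(m-1)+1)$.

Their proof treats the $n(m-1)$ negative pairs as independent draws. Contrastive
learning is affordable because they are not. With a queue, all $n$ anchors meet the
same $m-1$ keys \cite{moco}. With in-batch sampling, $n$ data points supply all
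$n(n-1)$ negative pairs. Both schemes appear in \cite{song} itself, the first in the
representation learning experiments and the second in the binary example. For CPC
this reuse is harmless, because each denominator involves a single anchor and the
expectation splits over anchors. For ML-CPC all the dependent terms sit inside one
logarithm, and the whole gain over $\log m$ comes from counting them separately. We
therefore ask how much of the gain survives.

In this paper, we answer this question for general weighted sampling schemes. We
associate with a scheme an effective number $N$ of unordered pairs of data points, and
show by an example that no scheme has a valid ceiling above $\log(2N)+o(1)$. Our main
theorem is a converse. If no data point carries more than an $o(1/\log N)$ share of
the weight, the ceiling $\log(N/c^\star)-o(1)$ is valid for every distribution and
every critic, where $0.5<c^\star\le0.52$. The conclusion is the exact inequality
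between the objective and MI, with no error term. A second example shows that
$c^\star$ cannot be improved when the compared pairs have equal weight.

In this regime, reusing data points thus costs nothing to leading order: $n+m-1$ data
points do the work of $n(m-1)$ fresh negatives. What does cost is comparing the same
two data points more than once. In-batch sampling compares them twice, and since
$2c^\star>1$, the weight $\alpha_{m,n}$ narrowly fails to give a lower bound for large
batches. We also give weights that are valid at every batch size, and examples in
which heavily reused data points change the order of the threshold.

\section{Shared Negatives and Mutual Information}

Let $P$ be the joint law of $(X,Y)$, let $Q$ be the product of its marginals, and let
$I=I(X;Y)=D_{\mathrm{KL}}(P\Vert Q)$. Logarithms are natural.

A \emph{scheme} has a finite set $V$ of \emph{sources}, which stand for independent
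data points, and finite sets $\cT_+$ and $\cT_-$ of positive and negative
\emph{terms}. Term $t$ has a weight $w_t>0$ and sources $u_t,v_t\in V$. The two
sources are equal for a positive term and distinct for a negative one. The weights sum
to one on $\cT_+$ and also on $\cT_-$.

An \emph{instance} of the scheme consists of a law $P$, independent random elements
$(Z_v)_{v\in V}$, and pairs $z_t=(x_t,y_t)$, where $x_t$ is a function of $Z_{u_t}$
and $y_t$ is a function of $Z_{v_t}$. We require $z_t\sim P$ for $t\in\cT_+$ and
$z_t\sim Q$ for $t\in\cT_-$. This allows a source to supply several augmented views.
All our counterexamples use the simplest instances, in which $Z_v=(x_v,y_v)\sim P$ and
$z_t=(x_{u_t},y_{v_t})$.

For $\lambda\in(0,1]$, the ML-CPC objective of a critic $g$ is
\begin{equation}\label{eq:J}
 J^\lambda(g):=\E_P\log g-\E\log T,\qquad
 T:=\lambda\sum_{t\in\cT_+}w_tg(z_t)+(1-\lambda)\sum_{t\in\cT_-}w_tg(z_t).
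\end{equation}
A critic is a measurable $g\ge0$ with $\log g\in L^1(P)$ and $\log_+g\in L^1(Q)$.
Allowing zeros is only a convenience, since $J^\lambda(g+\epsilon)\to J^\lambda(g)$ as
$\epsilon\downarrow0$ by dominated convergence. With $n$ equally weighted positive
terms and $n(m-1)$ equally weighted negative terms, \eqref{eq:J} is the
$\alpha$-ML-CPC objective of \cite{song} with $\alpha=m\lambda$. Jensen's inequality
gives the ceiling $J^\lambda\le\log(1/\lambda)$.

We define the \emph{excess} and the \emph{threshold} of a scheme by
\[
 \cE(\lambda):=\sup\,\bigl(J^\lambda(g)-I\bigr),\qquad
 \lambda^\star:=\inf\{\lambda:\cE(\lambda)=0\},
\]
where the supremum is over instances and critics. Independent $X,Y$ and a constant
critic show that $\cE\ge0$. We call $\lambda$ \emph{valid} if $\cE(\lambda)=0$. Since
$J^\lambda$ is convex in $\lambda$ and $J^1\le0$, every $\lambda>\lambda^\star$ is
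valid.

\subsection{Negatives are counted by pairs of sources}

A \emph{cell} is a set $A$ of one or two sources. Its weight $W_A$ is the sum of $w_t$
over the terms with $\{u_t,v_t\}=A$. The \emph{effective number of pairs} and the
\emph{load} are
\[
 N:=\Bigl(\sum_{|A|=2}W_A^2\Bigr)^{-1},\qquad
 \ell:=\max_v\ell_v,\quad\text{where }\ell_v:=\sum_{A\ni v}W_A .
\]
Note that $\sum_v\ell_v=3$ and $\ell\ge1/N$. A scheme is \emph{uniform} if all nonzero
$W_A$ with $|A|=2$ are equal. Then $N$ is the number of unordered pairs of sources that
are compared. A sequence of schemes is \emph{diffuse} if $\ell\log(2N)\to0$, which
implies $\ell\to0$ and $N\to\infty$.

\subsection{Small weights overestimate mutual information}

Suppose that $X=Y$ is uniform on about $N/\mu$ symbols. In a uniform scheme, the number
of compared pairs that carry the same symbol is close to a Poisson variable $K_\mu$
with mean $\mu$. This leads to the definitions
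\[
 \Gamma(c):=\sup_{\mu>0}\bigl[\log\mu-\E\log(c+K_\mu)\bigr],\qquad
 c^\star:=\inf\{c>0:\Gamma(c)=0\}.
\]
The function $\Gamma$ is nonincreasing. It is nonnegative, by Jensen's inequality with
$\mu\to\infty$. Lemma~\ref{lem:const} shows that $0.5<c^\star\le0.52$. Numerically
$c^\star\approx0.509$; values marked with $\approx$ are not used in any proof.

\begin{theorem}\label{thm:lower}
\textup{(a)} Every scheme satisfies $N\lambda^\star\ge\frac12-\frac{2}{\sqrt N}$.

\textup{(b)} Along any sequence of uniform schemes with $N\to\infty$ and
$N\lambda\to c\in(0,\infty)$, we have $\liminf\cE(\lambda)\ge\Gamma(c)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. Both parts take $X=Y$ uniform on a finite set.
\end{proof}

\section{The Threshold under Shared Negatives}

The examples behind Theorem~\ref{thm:lower} are very special. A general distribution
has density ratios on many scales, and a general critic can let one source dominate
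the denominator through all the terms it enters. Our main result is that in a diffuse
scheme neither effect produces a worse example.

\begin{theorem}\label{thm:upper}
Consider a diffuse sequence of schemes, and weights with $N\lambda\to c\in(0,\infty)$.

\textup{(a)} We have $\limsup\cE(\lambda)\le\Gamma(c)$.

\textup{(b)} If $c>c^\star$, then for all but finitely many schemes in the sequence,
\[
 J^\lambda(g)\le I(X;Y)\qquad\text{for every instance and every critic } g .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}, which combines Propositions~\ref{prop:limit}
and~\ref{prop:small}.
\end{proof}

The two theorems together locate the threshold.

\begin{corollary}\label{cor:threshold}
Along every diffuse sequence, $\frac12-o(1)\le N\lambda^\star\le c^\star+o(1)$. If the
schemes are also uniform, then $N\lambda^\star\to c^\star$, and
$\cE(\lambda)\to\Gamma(c)$ whenever $N\lambda\to c\in(0,\infty)$.
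\end{corollary}

The best valid ceiling of a diffuse scheme is therefore known asymptotically to within
$\log(2c^\star)<0.04$ nats, and exactly in the uniform case.

\paragraph{Distinctions from independent negatives}
The argument of \cite{song} replaces a positive pair by a draw from $Q$ and uses its
exchangeability with all the negative pairs. Shared negatives do not have this
symmetry. We replace it with three steps.
\begin{enumerate}
\item We pass to the optimal critic. Its stationarity equations force it below a
constant multiple of $dP/d(\lambda P+(1-\lambda)Q)$. Since $P$ and $Q$ have the same
marginals, fixing one source then moves the mean of $T$ by only $O(\ell)$.
\item We bound the Laplace transform of $T$, asymptotically, by that of a shifted and
scaled Poisson variable. This proves part (a).
\item An $o(1)$ error does not suffice for part (b), because $I-J^\lambda$ can be
arbitrarily small. In that case we expand $\E\log T$ with an error that is small
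\emph{relative} to the available slack, treating rare large terms separately.
\end{enumerate}

\subsection{Weights that are valid at every batch size}

Theorem~\ref{thm:upper} is asymptotic, and we do not give a rate. For two particular
schemes a direct argument gives explicit guarantees.

\begin{proposition}\label{prop:finite}
Let $(x_i,y_i)_{i\le n}$ be independent draws from $P$, and let
$\bar y_1,\dots,\bar y_{m-1}$ be further independent draws of $Y$, where $n,m\ge2$.

\textup{(a)} If the negative pairs are all $(x_i,y_j)$ with $i\ne j$, and $m=n$, then
$\alpha$-ML-CPC is at most $I$ for all $\alpha\in[4/(n+2),n]$.

\textup{(b)} We have $\E_P\log g-\E\log T\le I$ for
\[
 T=\frac1{nm}\Bigl[\frac1n\sum_{i,j=1}^ng(x_i,y_j)
   +\sum_{i=1}^n\sum_{k=1}^{m-1}g(x_i,\bar y_k)\Bigr].
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:finite}, which averages an exchangeability bound over
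rectangular blocks.
\end{proof}

Part (b) is a queue objective with ceiling $\log(nm)$. It needs $n(n-1)$ additional
critic evaluations and no additional samples.

\subsection{Heavily loaded sources change the threshold}

The following examples use an erasure channel. They are verified in
Appendix~\ref{app:examples}.

\begin{example}\label{ex:one}
Let $n$ anchors, each with its own positive, share a single negative key, so that $m=2$
and $N=n$. Then $\lambda^\star\ge1/(5\sqrt n)$, whereas $\alpha_{2,n}$ corresponds to
$\lambda=1/(n+1)$.
\end{example}

\begin{example}\label{ex:hubs}
There are uniform schemes with $\ell\to0$ and $N\lambda^\star\to\infty$.
\end{example}

Thus Theorem~\ref{thm:upper} needs some condition that ties $\ell$ to $N$. We do not
claim that $\ell\log(2N)\to0$ is the weakest one.

\section{Related Work}

\paragraph{Re-weighted contrastive bounds}
CPC was introduced by van den Oord et al.\ \cite{oord}, and Poole et al.\ \cite{poole}
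proved by exchangeability that it is a lower bound on MI. Proposition~\ref{prop:finite}
applies their idea in two indices. The objective \eqref{eq:J} and its guarantee for
independent negatives are due to Song and Ermon \cite{song}, which is the closest
earlier work. Our counterexamples concern dependent negatives and do not contradict
that guarantee. Lee and Shin \cite{lee} relate re-weighted CPC and ML-CPC to the skew
divergence $D_{\mathrm{KL}}(P\Vert\lambda P+(1-\lambda)Q)$, and use a pooled objective
with multiple crops. Ryu et al.\ \cite{ryu} note a gap in the corresponding upper bound
for re-weighted CPC. The skew divergence is at most $I$, so Theorem~\ref{thm:lower}
shows that it cannot bound the finite-sample objective for all weights.

\paragraph{Limits on measuring mutual information}
McAllester and Stratos \cite{mcallester} show that distribution-free high-confidence
lower bounds on MI grow at most logarithmically with the sample size. Like
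\cite{song}, we study bounds in expectation. Our limits are for the family
\eqref{eq:J}, and not for all estimators.

\paragraph{Mutual covering}
In network information theory it is classical that two independent lists of sizes $n$
and $m$ can behave like $nm$ independent pairs. Liu, Yassaee and Verd\'u \cite{liu}
prove sharp forms of this mutual covering lemma, by applying concentration to a
truncated sum of density ratios over the array. Their results concern the probability
of covering a set and the simulation of $P$ in total variation. We need an exact
inequality for an expected logarithm, with an arbitrary critic and comparison graph.

\paragraph{Poisson approximation}
Theorem~\ref{thm:lower}(b) rests on the Poisson limit for monochromatic edges in a
randomly colored graph \cite{barbour,bdm}. Lemma~\ref{lem:laplace} adapts Janson's
method of differentiating a Laplace transform \cite{janson90,janson98}. The digamma
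identity in Lemma~\ref{lem:const} is familiar from entropy estimation
\cite{grassberger}.

\section{Applications}

\paragraph{Setup}
We apply Corollary~\ref{cor:threshold} to $\alpha$-ML-CPC, assuming that
\begin{equation}\label{eq:regime}
 \min(n,m)/\log(nm)\to\infty .
\end{equation}
Write $\alpha^\star=m\lambda^\star$. We model a queue by independent draws from the
marginal of $Y$, and so ignore drift of the key encoder. In the two-view scheme, which
is the sampling pattern of SimCLR \cite{simclr}, $n/2$ sources have two views each.
Every view is an anchor, and its negatives are all the views of the other sources.

\begin{table}[h]
\centering
\caption{Limits of the threshold and of the worst-case excess under \eqref{eq:regime}.}
\label{tab:main}
\medskip
\begin{tabular}{lcccc}
\toprule
Negatives & $N$ & $\ell$ & $\alpha^\star/\alpha_{m,n}$ & Excess at $\alpha_{m,n}$\\
\midrule
Fresh for each anchor & $n(m-1)$ & $2/n$ & $c^\star$ & $0$\\
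Shared queue & $n(m-1)$ & $\max\{\frac2n,\frac1{m-1}\}$ & $c^\star$ & $0$\\
In-batch, $m=n$ & $n(m-1)/2$ & $3/n$ & $2c^\star>1$ & $\Gamma(1/2)\approx0.002$\\
Two views, $m=n-1$ & $n(m-1)/8$ & $6/n$ & $8c^\star>4$ & $\Gamma(1/8)\approx0.5$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Results}
All four schemes in Table~\ref{tab:main} are uniform and diffuse. With a queue,
$\alpha_{m,n}$ is eventually valid and can be nearly halved. With in-batch negatives it
is invalid for all large $n$, although the excess is small. With two views the excess
is about half a nat.

More generally, let each anchor take its $m-1$ negatives from any $m-1$ distinct other
sources, inside or outside the batch. Let $\vartheta$ be the fraction of negative pairs
$(x_i,y_j)$ for which $(x_j,y_i)$ is also a negative pair. Then
$N=n(m-1)/(1+\vartheta)$ and $\ell\le2/n+1/(m-1)$. Under \eqref{eq:regime}, uniformly
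over such patterns,
\[
 \frac{1+\vartheta}{2}-o(1)\le\frac{\alpha^\star}{\alpha_{m,n}}
 \le(1+\vartheta)c^\star+o(1).
\]
In particular, $1.05\,\alpha_{m,n}$ is eventually valid for all of them.

Finally, a scheme with $D$ sources has $N\le\binom D2$. By Theorem~\ref{thm:lower}(a),
no sequence of schemes with $N\to\infty$ has a valid ceiling above $2\log D+o(1)$,
however many views it uses. In-batch sampling attains
$2\log D-\log(2c^\star)-o(1)$.

\section{Conclusion}

We have determined how far ML-CPC can be re-weighted when its negatives are shared. In
diffuse schemes the threshold lies asymptotically between $1/(2N)$ and $c^\star/N$, and
it equals the latter in uniform schemes. The relevant count $N$ is the number of pairs
of data points compared, which can be much smaller than the number of critic
evaluations.

It remains open to find a useful rate in Theorem~\ref{thm:upper}, the batch size at
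which $\alpha_{m,n}$ first fails with in-batch negatives, and the exact constant for
non-uniform schemes.

\section*{Broader Impact}

This work is theoretical. It indicates when a reported ML-CPC value can be read as a
lower bound on MI. The guarantees are in expectation, for a critic chosen independently
of the batch. They are not confidence statements, and should not be used as such in
privacy or fairness audits.

\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

The first two lemmas are known results.

\begin{lemma}[{\cite{barbour}; \cite[Theorem 1.1]{bdm}}]\label{lem:color}
Color the vertices of a simple graph with $N$ edges independently and uniformly with
$k$ colors. Along any sequence with $k\to\infty$ and $N/k\to\mu\in(0,\infty)$, the
number of monochromatic edges converges in law to $K_\mu$.
\end{lemma}

\begin{lemma}[Bourgain \cite{bourgain}]\label{lem:square}
Let $(Z_v)$ be independent. For each cell $A$, let $G_A$ be a bounded function of
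$Z_A=(Z_v)_{v\in A}$ whose mean over any one of its arguments is zero. Then
$\E(\sum_AG_A)^4\le C_0\,\E(\sum_AG_A^2)^2$ for an absolute constant $C_0$.
\end{lemma}

Lemma~\ref{lem:square} also follows from the randomization theorem and Bonami's lemma in
\cite[Sections 10.4 and 9.1]{odonnell}.

\begin{lemma}\label{lem:const}
We have $0.5<c^\star\le0.52$. If $c>c^\star$, then $\E\log(c+K_\mu)>\log\mu$ for all
$\mu>0$.
\end{lemma}
\begin{proof}
The second claim follows by comparison with any $c'\in(c^\star,c)$. For the first, let
$\psi$ be the digamma function and $E_1(\mu)=\int_\mu^\infty e^{-s}\,ds/s$. Then
\[
 \E\psi(K_\mu+1)=\log\mu+E_1(\mu),
\]
because both sides have derivative $(1-e^{-\mu})/\mu$ and tend to $\psi(1)$ at $0$. We use
the standard bounds $1/(1+\mu)\le e^\mu E_1(\mu)\le1/\mu$ and DeTemple's inequality
\cite{detemple},
\[
 \frac1{24(k+1)^2}<\psi(k+1)-\log\bigl(k+\tfrac12\bigr)<\frac1{24k^2}\qquad(k\ge1).
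\]
The left inequality also holds at $k=0$, by direct evaluation. With Jensen's inequality
it gives
\[
 \log8-\E\log\bigl(\tfrac12+K_8\bigr)\ge\frac1{24\cdot81}-\frac{e^{-8}}8>0 .
\]
By continuity in $c$, we get $c^\star>1/2$.

Now let $d_k=\log(k+0.52)-\psi(k+1)$. Evaluation gives $d_0>-0.077$, $d_1>-0.0041$ and
$d_2>0.0014$. For $k\ge3$ we have $d_k\ge0.02/(k+0.52)-1/(24k^2)>0$. Using the tangent
bound $1/(1+\mu)\ge(15-\mu)/64$,
\[
 e^\mu\bigl[\E\log(0.52+K_\mu)-\log\mu\bigr]
 =e^\mu E_1(\mu)+\sum_{k\ge0}d_k\frac{\mu^k}{k!}
 \ge0.157-0.02\mu+0.0007\mu^2 .
\]
The quadratic has negative discriminant, so $\Gamma(0.52)=0$.
\end{proof}

Write $T=\sum_AT_A$, where $T_A$ collects the terms of \eqref{eq:J} with
$\{u_t,v_t\}=A$. It is a function of $Z_A$. On finite alphabets, write $\rho=dP/dQ$. The
mean of $\rho$ over either argument, under the corresponding marginal, is one.

\begin{lemma}\label{lem:critic}
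Let $\lambda<1$, $\gamma\ge2+2/(N\lambda)$ and $\ell\le1/(2\gamma)$. The supremum defining
$\cE(\lambda)$ can be restricted to finite alphabets. Each instance on finite alphabets
has a maximizing critic $g$, vanishing off the support of $P$, such that
\begin{equation}\label{eq:apriori}
 \E T=1,\qquad\lambda g\le\gamma,\qquad(1-\lambda)g\le\gamma\rho .
\end{equation}
For this critic,
\begin{equation}\label{eq:influence}
 \E[T_A\mid Z_v]\le\gamma W_A\quad(v\in A),\qquad
 \E[T-T_A\mid Z_A]\le1+2\gamma\ell .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $g$ is bounded away from zero. Changing $\log g$ by a function $f$
changes $\log T$ by at most $\sum_t|f(z_t)|$. So $J^\lambda$ is continuous as a function
of $\log g\in L^1(P+Q)$. Step functions on finite product partitions are dense in that
space. For such a critic, replacing $x_t$ and $y_t$ by their partition labels preserves
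$J^\lambda$ and does not increase $I$. This proves the first claim.

On finite alphabets, setting $g=0$ off the support of $P$ does not decrease $J^\lambda$.
As $\ell<1$, there are positive terms $t,t'$ with different sources. From
$T\ge\lambda\min(w_t,w_{t'})\max(g(z_t),g(z_{t'}))$ we get
\[
 J^\lambda(g)\le-\log\bigl(\lambda\min(w_t,w_{t'})\bigr)
   -\tfrac12\E\,|\log g(z_t)-\log g(z_{t'})| .
\]
This tends to $-\infty$ as the oscillation of $\log g$ on the support grows. Since
$J^\lambda$ is continuous and invariant under scaling of $g$, a maximizer exists. We scale
it so that $\E T=1$.

Let $\beta$ be the maximum of $g\cdot(\lambda\rho+1-\lambda)/\rho$ on the support. Then
\eqref{eq:apriori} holds with $\beta$ in place of $\gamma$. So does the first bound in
\eqref{eq:influence}: use $\lambda g\le\beta$ if $|A|=1$, and
$(1-\lambda)g\le\beta\rho$ if $|A|=2$. So does the second bound, because the cells disjoint
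from $A$ have total mean at most one, and every other cell $B\ne A$ meets $A$ in exactly
one source. It remains to prove $\beta\le\gamma$.

Stationarity in $\log g(z)$, for $z$ in the support, reads
\begin{equation}\label{eq:stationary}
 \rho(z)=g(z)\bigl[\lambda\rho(z)q_+(z)+(1-\lambda)q_-(z)\bigr],\qquad
 q_\pm(z):=\sum_{t\in\cT_\pm}w_t\,\E[1/T\mid z_t=z].
\end{equation}
Since $\E[T\mid Z_v]\le1+\beta\ell$, Jensen's inequality gives $1/q_+\le1+\beta\ell$. By
\eqref{eq:stationary}, $\lambda g\le1+\beta\ell$. Hence $T_A\le W_A(1+\beta\ell)/\lambda$
when $|A|=2$. We have $\sum_{t\in\cT_-}w_tW_{\{u_t,v_t\}}=1/N$, so Jensen's inequality,
applied also to the average over $t$, gives
\[
 \frac1{q_-}\le1+2\beta\ell+\frac{1+\beta\ell}{N\lambda}\le\frac\gamma2(1+2\beta\ell).
\]
The right side bounds $1/q_+$ as well. Then \eqref{eq:stationary} yields
$\beta\le\frac\gamma2(1+2\beta\ell)\le\frac\gamma2+\frac\beta2$.
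\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(a) Let $X=Y$ be uniform on $\{-1,1\}$ and $g(x,y)=1+xy$. Then $\E_P\log g=\log2=I$, and
\[
 T=(1+\lambda)(1+\theta S),\qquad\theta=\frac{1-\lambda}{1+\lambda},\qquad
 S=\sum_{\{u,v\}:\,u\ne v}W_{\{u,v\}}x_ux_v .
\]
Let $W$ be the symmetric matrix of pair weights, with zero diagonal. Then $\E S=0$,
$\E S^2=1/N$ and $\E S^3=\operatorname{tr}W^3\le\|W\|_F^3=(2/N)^{3/2}$. From
$\log(1+u)\le u-u^2/2+u^3/3$ and $\theta^2\ge1-4\lambda$ we obtain
\[
 I-J^\lambda(g)=\E\log T\le\lambda-\frac{1-4\lambda}{2N}+N^{-3/2}.
\]
A valid weight therefore has $N\lambda+2\lambda\ge\frac12-N^{-1/2}$. Either
$N\lambda\ge\frac12$, or $2\lambda\le1/N\le N^{-1/2}$. The claim follows in both cases.

(b) Fix $\mu>0$. Let $X=Y$ be uniform on $k=\lceil N/\mu\rceil$ symbols and
$g=\one\{x=y\}$. Then $T=\lambda+(1-\lambda)M/N$, where $M$ counts the compared pairs of
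sources with equal symbols. Thus
\[
 J^\lambda(g)-I\ge\log(N/k)-\E\log(N\lambda+M).
\]
By Lemma~\ref{lem:color}, $M$ converges in law to $K_\mu$. The logarithms are uniformly
integrable because $\E M\le\mu$ and $N\lambda\to c>0$. So the right side tends to
$\log\mu-\E\log(c+K_\mu)$. Take the supremum over $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\gamma=2+4/c$ and put $b=\gamma\ell$. All statements below hold far enough along the
sequence. In particular Lemma~\ref{lem:critic} applies, $\lambda\le1/2$ and $b\le1/4$. The
letter $C$ denotes positive constants that depend only on $c$. For each scheme, choose any
instance on finite alphabets together with the critic of Lemma~\ref{lem:critic}. Define
\[
 \Delta:=\E_P\log(\rho/g),\qquad a:=\lambda\E_Pg\in(0,1],\qquad h:=g-1 .
\]
Then
\begin{equation}\label{eq:gap}
 J^\lambda(g)-I=-\E\log T-\Delta .
\end{equation}
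We must compare the Jensen gap $-\E\log T$ with the slack $\Delta$. We first record what
the slack controls.

\begin{lemma}\label{lem:slack}
We have $\Delta\ge(1-\lambda)\E_Q[h(1-e^{-\lambda h})]\ge0$. Moreover,
$\E_Qh^2\le CN\Delta$, and the standard deviation of $\E[T_A\mid Z_v]$ is at most
$CW_A\sqrt\Delta$ for $v\in A$.
\end{lemma}
\begin{proof}
The normalization $\E T=1$ says that $\lambda\E_Ph=-(1-\lambda)\E_Qh$. With
$\tilde g=ge^{-\lambda h}$, this gives the identity
\[
 \Delta=\E_Q\Bigl[\rho\log\frac{\rho}{\tilde g}-\rho+\tilde g\Bigr]
 +(1-\lambda)\E_Q\bigl[h(1-e^{-\lambda h})\bigr]
 +\E_Q\bigl[1-(1+\lambda h)e^{-\lambda h}\bigr].
\]
All three integrands are nonnegative, and the first is at least
$(\sqrt\rho-\sqrt{\tilde g})^2$. This proves the first claim. Since
$|\lambda h|\le\gamma$, we have $h(1-e^{-\lambda h})\ge e^{-\gamma}\lambda h^2$. So
$\lambda\E_Qh^2\le C\Delta$, which gives the second claim.

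Next, $(\sqrt g-\sqrt{\tilde g})^2\le Cg\lambda^2h^2\le C\lambda h^2$, and hence
$\E_Q(\sqrt\rho-\sqrt g)^2\le C\Delta$. Let $\bar g(x)=\E g(x,Y)$, with $Y$ drawn from its
marginal. Then $\bar g\le2\gamma$ by \eqref{eq:apriori}. The triangle inequality in $L^2$
gives
\[
 \E(\bar g(X)-1)^2\le C\,\E\bigl(\sqrt{\bar g(X)}-1\bigr)^2
 \le C\,\E_Q(\sqrt g-\sqrt\rho)^2\le C\Delta .
\]
The same holds with $X$ and $Y$ exchanged. This bounds the variance of
$\E[g(z_t)\mid Z_v]$ for a negative term $t$. For a positive term,
$\rho\le2g+2(\sqrt\rho-\sqrt g)^2$ gives
\[
 \Var_P(\lambda g)\le\lambda^2\E_Q[\rho h^2]
 \le2\gamma\lambda\E_Qh^2+2\gamma^2\E_Q(\sqrt\rho-\sqrt g)^2\le C\Delta .
\]
Summing standard deviations over the terms of $A$ proves the last claim.
\end{proof}

A \emph{dominated sum} is a sum $U=\sum_AU_A$ in which $U_A$ is a function of $Z_A$ and
$0\le U_A\le T_A$. For $S\subseteq V$, let $U^S$ be the sum over the cells disjoint from
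$S$. Put $\phi_U(s)=\sum_A\E[1-e^{-sU_A}]$.

\begin{lemma}\label{lem:laplace}
For a dominated sum $U$ and $0\le s\le1/b$, we have
$\E e^{-sU}\le\exp\bigl(-e^{-6sb}\phi_U(s)\bigr)$.
\end{lemma}
\begin{proof}
Write $\Lambda_S=\E e^{-sU^S}$ and $\Lambda=\Lambda_\emptyset$. Let $k\notin S$. By
\eqref{eq:influence}, the mean of $U^S-U^{S\cup\{k\}}$ over $Z_k$, with all other sources
fixed, is at most $b$. Jensen's inequality gives
$\Lambda_S\ge e^{-sb}\Lambda_{S\cup\{k\}}$.

Fix a cell $A$ and write $U=U_A+R_A+U^A$. Given $Z_A$, let $\tilde\E$ be expectation over
the other sources with density $e^{-sU^A}/\Lambda_A$. Consider a cell $B=\{u,k\}$ with
$u\in A$ and $k\notin A$. We have $U^A\ge U^{A\cup\{k\}}$, and the latter is independent of
$(Z_A,Z_k)$. Therefore
\[
 \tilde\E U_B\le\E[U_B\mid Z_u]\,\frac{\Lambda_{A\cup\{k\}}}{\Lambda_A}
 \le e^{sb}\gamma W_B .
\]
The remaining cells of $R_A$ are singletons, for which $U_B\le\gamma W_B$. So
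$\tilde\E R_A\le2be^{sb}\le6b$. By Jensen's inequality and $\Lambda_A\ge\Lambda$,
\[
 -\Lambda'(s)=\sum_A\Lambda_A\,\E\bigl[U_Ae^{-sU_A}\,\tilde\E e^{-sR_A}\bigr]
 \ge e^{-6sb}\Lambda(s)\,\phi_U'(s).
\]
Divide by $\Lambda$ and integrate.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $U$ be a dominated sum with $\E U\ge3/4$ and $U_A=T_A$ for all singletons $A$. Put
$F(r)=\max_v\Pr(U^{\{v\}}\le r)$. For $r,\tau\in[b,1]$,
\[
 F(r)\le Cr^4,\qquad
 \E\log_+\frac\tau U\le\int_b^\tau F(r)\frac{dr}r
   +F(b)\Bigl(\log\frac1\lambda+\Delta+3\Bigr).
\]
\end{lemma}
\begin{proof}
If $|A|=1$, then $T_A\le b$. If $|A|=2$, convexity and \eqref{eq:apriori} give
$\E T_A^2\le(1-\lambda)^2W_A^2\E_Qg^2\le\gamma W_A^2\E_Pg$. So
$\sum_A\E T_A^2\le b+Ca$. By $1-e^{-u}\ge u/(1+u)$ and Cauchy--Schwarz, every dominated sum
$U'$ satisfies
\begin{equation}\label{eq:phi}
 \phi_{U'}(s)\ge\frac{s\,(\E U')^2}{1+s(b+Ca)} .
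\end{equation}
Take $U'=U^{\{v\}}$ and $s=1/r\le1/b$, and write $\phi=\phi_{U'}(s)$. Since
$\E U'\ge3/4-b\ge1/2$, we get $\phi\ge s/(C(1+sa))$. The singletons alone give
$\phi\ge s(a-b)/2$, and so $1+sa\le2(1+\phi)$. Together these imply
$1+\phi\ge\sqrt{s/C}$. By Markov's inequality and Lemma~\ref{lem:laplace},
\[
 \Pr(U'\le r)\le e\,\E e^{-sU'}\le Ce^{-\sqrt s/C}\le Cr^4 .
\]

For the second claim, write
$\log_+(\tau/U)=\int_b^\tau\one\{U\le r\}\,dr/r+\log_+(b/U)$, and note that
$\Pr(U\le r)\le F(r)$. Since $U\ge\lambda\sum_{t\in\cT_+}w_tg(z_t)$, concavity of the
logarithm gives
\[
 \log_+\frac bU\le\sum_{t\in\cT_+}w_t\,\one\{U^{\{u_t\}}\le b\}
   \Bigl(\log\frac1\lambda+\log_+\frac1{g(z_t)}\Bigr).
\]
Each indicator is independent of the corresponding $z_t$. Finally,
\[
 \E_P\log_+\frac1g\le\E_P\log_+\frac1\rho+\Delta+\E_P\log_+\frac g\rho
 \le1+\Delta+\E_Qg\le\Delta+3 . \qedhere
\]
\end{proof}

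\begin{proposition}\label{prop:limit}
Suppose that $\Delta\to\delta\in[0,\infty]$ and $a\to a_0\in[0,1]$. If $\delta=\infty$ or
$a_0=0$, then $\limsup(J^\lambda(g)-I)\le-\delta$. Otherwise, with
$\mu=ce^{-\delta}/a_0$,
\[
 \limsup\,(J^\lambda(g)-I)\le\log\mu-\E\log(c+K_\mu).
\]
\end{proposition}
\begin{proof}
Diffuseness gives $b\log(1/\lambda)\to0$. So Lemma~\ref{lem:tail} with $U=T$ shows that
\begin{equation}\label{eq:ui}
 \E\log_+(\tau/T)\le C\tau^4+o(1+\Delta)\qquad\text{for each fixed }\tau\in(0,1].
\end{equation}
If $\delta=\infty$, take $\tau=1$ and use \eqref{eq:gap}.

Let $\delta<\infty$, and pass to a subsequence that attains the upper limit. By
\eqref{eq:ui} and $\E T=1$, the variables $\log T$ are uniformly integrable. Along a
further subsequence, $T$ converges in law to some $T_\infty>0$, and
$\E\log T\to\E\log T_\infty$, which is finite. Lemma~\ref{lem:laplace} gives
$\E e^{-sT_\infty}\le\exp(-\liminf\phi_T(s))$ for every $s>0$. Because
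\[
 \log u=\int_0^\infty(e^{-s}-e^{-su})\,\frac{ds}s ,
\]
a pointwise smaller Laplace transform implies a larger expected logarithm.

If $a_0=0$, then \eqref{eq:phi} gives $\liminf\phi_T(s)\ge s$. Hence
$\E\log T_\infty\ge0$, and \eqref{eq:gap} proves the claim.

Let $a_0>0$. The singletons contribute at least $sa/(1+sb)$ to $\phi_T(s)$. By concavity,
the other cells contribute at least $1-\lambda$ times
\begin{align*}
 \sum_{|A|=2}\E_Q\bigl[1-e^{-sW_Ag}\bigr]
 &=\int_0^s\sum_{|A|=2}W_A\,\E_P\Bigl[\frac g\rho\,e^{-rW_Ag}\Bigr]dr\\
 &\ge\int_0^s\exp\Bigl(-\Delta-\frac{ra}{N\lambda}\Bigr)dr .
\end{align*}
The last step is Jensen's inequality for $P$ and the probability weights $W_A$ together.
Thus
\[
 \liminf\phi_T(s)\ge sa_0+\mu\bigl(1-e^{-sa_0/c}\bigr).
\]
The right side is the Laplace exponent of $(a_0/c)(c+K_\mu)$. Since
$\log(a_0/c)=-\delta-\log\mu$, we get
$\E\log T_\infty\ge-\delta-\log\mu+\E\log(c+K_\mu)$. Now apply \eqref{eq:gap}.
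\end{proof}

\begin{proposition}\label{prop:small}
If $c>1/2$ and $\Delta\to0$, then eventually $J^\lambda(g)\le I$.
\end{proposition}
\begin{proof}
If $\Delta=0$, Lemma~\ref{lem:slack} gives $g=1$ almost surely, and \eqref{eq:gap} is zero.
So assume $\Delta>0$. Put
\[
 \Phi(u)=u-\log(1+u),\qquad\eta=\max\{\Delta^{1/3},\ell^{1/2}\}.
\]
Then $\eta\to0$, and eventually $b\le\eta\le1/2$. For $|A|=2$ define
\[
 \xi_A=T_A-(1-\lambda)W_A,\qquad H_A=\xi_A\one\{\xi_A>\eta\},\qquad L_A=\xi_A-H_A .
\]
Sums involving these variables run over the cells with $|A|=2$. We have $0\le H_A\le T_A$,
and $|L_A|\le\eta$ because $\xi_A\ge-\ell$. By convexity and Lemma~\ref{lem:slack},
$\sum\E\xi_A^2\le\E_Qh^2/N\le C\Delta$. Hence $\bar H:=\sum\E H_A$ satisfies
\begin{equation}\label{eq:H}
 \bar H\le C\Delta/\eta\le C\eta^2,\qquad\bar H^2+\ell\bar H\le C\eta\Delta .
\end{equation}
Let $U=T-\sum H_A$. This is a dominated sum with $\E U=1-\bar H$.

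\emph{Step 1: large terms.} The inequality $\prod(1-H_A/T)\ge1-\sum H_A/T$ gives
\[
 \log T-\log U\ge\sum\log\Bigl(1+\frac{H_A}{T-H_A}\Bigr).
\]
When $H_A>0$ we have $T-H_A=(1-\lambda)W_A+T-T_A$. By \eqref{eq:influence}, the mean of
this given $Z_A$ is at most $1+C\ell$. The map $u\mapsto\log(1+H_A/u)$ is convex and
decreasing. So the conditional mean of the summand is at least $\log(1+H_A)-C\ell H_A$.
Since $-\E\log U=\E\Phi(U-1)+\bar H$, we obtain
\begin{equation}\label{eq:split}
 -\E\log T\le\E\Phi(U-1)+\sum\E\Phi(H_A)+C\eta\Delta .
\end{equation}

\emph{Step 2: moments of the remainder.} Let $U'$ be $U$ or one of the sums $U^{\{k\}}$. Its
Hoeffding decomposition is the orthogonal sum $U'-\E U'=\sum_AG_A$, where
\[
 G_{\{v\}}=\E[U'\mid Z_v]-\E U',\qquad
 G_A=U'_A-\E[U'_A\mid Z_u]-\E[U'_A\mid Z_v]+\E U'_A\quad(A=\{u,v\}).
\]
For $|A|=2$ we have $\E G_A^2\le\Var U'_A\le\E L_A^2$. Also
$0\le\E[H_A\mid Z_v]\le\gamma W_A$, so
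$\sd(\E[H_A\mid Z_v])\le(\gamma W_A\E H_A)^{1/2}$. Lemma~\ref{lem:slack}, the triangle
inequality and Cauchy--Schwarz give
\[
 \E G_{\{v\}}^2\le C\ell_v^2\Delta+2b\sum_{A\ni v}\E H_A .
\]
Summing over $v$, with $\sum_v\ell_v=3$ and \eqref{eq:H}, we get
\begin{equation}\label{eq:var}
 \Var U'\le\sum\E L_A^2+C\eta\Delta\le C\Delta .
\end{equation}

For the fourth moment, note that $|G_{\{v\}}|\le b$. If $|B|=2$, then $0\le U'_B\le2\eta$,
so $|G_B|\le4\eta$. By \eqref{eq:influence}, $\E[|G_B|\mid Z_u]\le4\gamma W_B$ for $u\in B$,
and so $\E[G_B^2\mid Z_u]\le16\eta\gamma W_B$. It follows that
$\sum_{B:\,B\cap A\ne\emptyset}\E[G_B^2\mid Z_A]\le C\eta^2$ for every cell $A$. Disjoint
cells are independent, so Lemma~\ref{lem:square} gives
\begin{equation}\label{eq:fourth}
 \E(U'-\E U')^4\le C_0\bigl((\Var U')^2+C\eta^2\Var U'\bigr)\le C\eta^2\Delta .
\end{equation}

\emph{Step 3: small denominators.} We show that $\E\log_+(1/(2U))=o(\Delta)$, using
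Lemma~\ref{lem:tail} with $\tau=1/2$. Eventually $\E U'\ge1-\bar H-b\ge3/4$, so
\eqref{eq:fourth} gives $F(1/2)\le C\eta^2\Delta$.

If $\eta^2=\ell$, we bound $F(r)$ by $F(1/2)$ throughout. Since $b\ge1/N$, the result is at
most $C\ell\log(2N)\,\Delta$, which is $o(\Delta)$ by diffuseness. If $\eta^3=\Delta$, we
use $F(r)\le Cr^4$ for $r\le\eta$ and $F(r)\le F(1/2)$ for larger $r$. The result is at most
\[
 C\eta^4+C\eta^2\Delta\log(1/\eta)+Cb^4\log(2N)=o(\eta^3)=o(\Delta).
\]

\emph{Step 4: reduction to single cells.} For all $u>0$,
\[
 \Phi(u-1)\le\tfrac12(u-1)^2+|u-1|^3+\log_+\frac1{2u}.
\]
For $u\ge1/2$ this follows from Taylor's formula. For $u<1/2$ it follows from the case
$u=1/2$, because $\Phi(u-1)\le\Phi(-1/2)+\log(1/(2u))$. By Cauchy--Schwarz,
\eqref{eq:H}, \eqref{eq:var} and \eqref{eq:fourth}, we have $\E|U-1|^3\le C\eta\Delta$. Also
$\E(U-1)^2=\Var U+\bar H^2$ and $L_A^2/2\le\Phi(L_A)+\eta L_A^2/3$. With Step 3,
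\[
 \E\Phi(U-1)\le\tfrac12\sum\E L_A^2+o(\Delta)\le\sum\E\Phi(L_A)+o(\Delta).
\]
We insert this in \eqref{eq:split} and use $\Phi(L_A)+\Phi(H_A)=\Phi(\xi_A)$. The variable
$\xi_A$ is a convex combination of $0$ and the variables $W_Ah(z_t)$, where $t$ runs over the
terms of $A$. As $\Phi$ is convex and nonnegative with $\Phi(0)=0$,
\begin{equation}\label{eq:cells}
 -\E\log T\le\E_Q\sum_{|A|=2}\Phi(W_Ah)+o(\Delta).
\end{equation}

\emph{Step 5: comparison with the slack.} Since $c>1/2$, there is a fixed $\omega\in(0,1)$
such that eventually $1/(2N(1-\ell))\le\omega\lambda$. Let
\[
 \theta=\sup_{0<u\le\gamma}\frac{1-e^{-\omega u}}{1-e^{-u}}\in[\omega,1).
\]
For $u\ge0$ we have $\log(1+u)\ge u/(1+u/2)\ge ue^{-u/2}$, so $\Phi(u)\le u(1-e^{-u/2})$.
Where $h\ge0$, concavity and $\lambda h\le\gamma$ therefore give
\[
 \sum_{|A|=2}\Phi(W_Ah)\le h\bigl(1-e^{-h/(2N)}\bigr)\le\theta\,h(1-e^{-\lambda h}).
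\]
Where $-1\le h<0$, the bound $\Phi(u)\le u^2/(2(1-|u|))$ gives
\[
 \sum_{|A|=2}\Phi(W_Ah)\le\frac{h^2}{2N(1-\ell)}\le\omega\lambda h^2
 \le\theta\,h(1-e^{-\lambda h}).
\]
By \eqref{eq:cells} and Lemma~\ref{lem:slack}, $-\E\log T\le(\theta+o(1))\Delta$. So
\eqref{eq:gap} is eventually negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), use Lemma~\ref{lem:critic} to choose instances with
$J^\lambda(g)-I\ge\cE(\lambda)-o(1)$. Every subsequence has a further subsequence along
which $\Delta$ and $a$ converge in $[0,\infty]$. Each bound in
Proposition~\ref{prop:limit} is at most $\Gamma(c)$.

For (b), suppose that $\cE(\lambda)>0$ infinitely often. Along those schemes choose
instances with $J^\lambda(g)>I$, and pass to a subsequence with $\Delta\to\delta$ and
$a\to a_0$. If $\delta>0$, then Proposition~\ref{prop:limit} and Lemma~\ref{lem:const} give
$\limsup(J^\lambda(g)-I)<0$. If $\delta=0$, then Proposition~\ref{prop:small} applies,
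because $c>c^\star>1/2$. Both cases contradict $J^\lambda(g)>I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

We may assume $g>0$. Consider a block $x'_1,\dots,x'_p,y'_1,\dots,y'_q$ in which
$(x'_1,y'_1)\sim P$ and all other entries are independent draws from the marginals. Let
$\hat g$ be the average of the $pq$ values $g(x'_i,y'_j)$. The KL divergence from the law of
the block to the fully independent law is $I$. Under the latter, $g(x'_1,y'_1)/\hat g$ has
mean one by symmetry. The Donsker--Varadhan inequality gives
\[
 \E_P\log g-\E\log\hat g\le I .
\]
By concavity of the logarithm, this remains true when $\hat g$ is replaced by an average
over several such blocks.

For (a), choose an index $i$ and split the other indices into sets of sizes $p-1$ and $q-1$,
where $p+q=n+1$. Form a block from $(x_i,y_i)$, the $x$'s of the first set and the $y$'s of
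the second. The average of $\hat g$ over all choices is the in-batch denominator with
$\lambda=1/(pq)$. A balanced split has $pq\ge n(n+2)/4$. All larger weights are valid too,
and $\alpha=n\lambda$.

For (b), form a block from $x_1,\dots,x_n$ and $y_j,\bar y_1,\dots,\bar y_{m-1}$, and average
over $j$. \qed

\section{Details of the Examples}\label{app:examples}

Let $X$ be uniform on $k$ symbols. Independently of $X$, set $Y=X$ with probability
$\epsilon$, and $Y=\bot$ otherwise. Take $g(x,\bot)=1$ and $g(x,y)=\one\{x=y\}/\lambda$ for
$y\ne\bot$. Then $I=\epsilon\log k$ and $\E_P\log g=\epsilon\log(1/\lambda)$. Let $M$ count
the negative terms with $x_t=y_t$. The positive part of $T$ depends only on which positives
are erased. It is at most one, and its mean is at most $\lambda+\epsilon$.

\paragraph{Example~\ref{ex:one}}
Take $k=3n$ and $\lambda=1/(5\sqrt n)$. Given that the shared key is erased,
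$\E T\le1+\epsilon$, and so $\E\log T\le\epsilon$. Given that it is not erased, $M$ is
binomial with mean $1/3$ and is independent of the positive part. In that case
\[
 \E\log T\le\E\log\Bigl(\lambda+\epsilon+\frac M{\lambda n}\Bigr)
 \xrightarrow[\epsilon\to0]{}\log\lambda+\E\log(1+25M)\le\log\lambda+\tfrac13\log26 ,
\]
where we used $1+25M\le26^M$. Therefore
\[
 \liminf_{\epsilon\to0}\frac{J^\lambda(g)-I}{\epsilon}
 \ge\log\frac{25}3-1-\frac13\log26>0.03 ,
\]
and $\lambda$ is not valid.

\paragraph{Example~\ref{ex:hubs}}
Fix integers $L,c\ge1$, and let $N$ be a large multiple of $L$. Use $L$ equally weighted
positive terms, each with its own source. Use $L$ further sources as keys, and compare each
key with $N/L$ new anchors of its own, with equal weights. This scheme is uniform, with $N$
pairs and $\ell=1/L$.

Take $\epsilon=1/2$, $k=2N$ and $\lambda=c/N$. Given any pattern of erasures,
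$\E M\le1/2$. Since $T\le2+M$, we have $\E\log_+T\le3$. With probability at least
$4^{-L}/2$, all positives are erased, no key is erased, and $M=0$. On that event
$T=\lambda$. Hence
\[
 J^\lambda(g)-I\ge-\tfrac12\log(2c)-3+\tfrac12\,4^{-L}\log(N/c),
\]
which is positive for large $N$. So $N\lambda^\star\ge c$ for such $N$. Taking
$c=L\to\infty$, with $N$ large enough for each $L$, gives the claim.

\end{document}
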